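# 5- and 7-Universal Hash Functions with Near-Linear-Time Interval Sums and Near-Quadratic-Time Subcube Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hash function on $n$-bit keys is range-summable if its sum over a range of keys can be found without enumerating the range. Calderbank, Gilbert, Levchenko, Muthukrishnan and Strauss gave a 5-universal family, built from Hankel matrices, that takes near-linear time at a point but $O(n^3)$ time on a subcube. They asked whether the Hankel structure can speed up the sum. We answer this question.

A lift of their family to $\mathbb Z_4$ is exactly 5-universal, has a seed of $3n+1$ bits, and can be summed over any interval deterministically in $O(n\log^2 n\log\log n)$ bit operations. After a fixed re-encoding of the keys, the same bound holds for any pattern of wildcards on characters of at least $\log_2(2n)$ bits. A second family is exactly 7-universal and achieves the same bound on intervals after $O(n^3)$ preprocessing of the seed.

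For arbitrary subcubes we give a bounded-error randomized algorithm running in time $\tilde O(n^2)$, for both new families and the original one. For the two Hankel families, a smaller exponent valid for all seeds would give a subquadratic algorithm for the rank of a sparse binary matrix.

## 1 Introduction

Many data stream algorithms maintain the inner product of their input with a vector of 4-wise independent signs [1]. When one stream item stands for a whole range of keys, the algorithm needs the sum of the signs over that range. Feigenbaum *et al.* [10] introduced range-summable random variables for this purpose. They have since been used for wavelet and histogram summaries [13, 14] and for counting triangles [2].

With 3-wise independence, an interval costs about as much as a point. With 4-wise independence, which the standard variance calculation uses, the published constructions pay at least a further factor of about $n$, the length of a key. The gap is plain in the Hankel family of Calderbank *et al.* [6]. Its seed has linear length and a point takes near-linear time, but a range is summed by general Gaussian elimination. The open problem of [6] is to make use of the Hankel structure in this last step.

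Our contributions are as follows. Time is counted in bit operations, and $\tilde O$ hides polylogarithmic factors.

1. We give a 5-universal variant of the Hankel family with an $O(n)$-bit seed whose sum over an interval takes $\tilde O(n)$ time, with no preprocessing (Theorem 3.1). This is optimal up to logarithmic factors. With suitable fixed encodings of the keys, it handles rectangles in $\tilde O(n^2)$ time, and wildcard patterns on characters of at least $\log_2(2n)$ bits in $\tilde O(n)$ time.

2. We give a 7-universal family with an $O(n\log n)$-bit seed whose sum over an interval takes $\tilde O(n)$ time, after $O(n^3)$ preprocessing of the seed (Theorem 4.1). Seven is the most that quadratic polynomials allow.

3. We sum both families, and the original Hankel family, over arbitrary subcubes in randomized time $\tilde O(n^2)$ (Theorem 5.1). For the two Hankel families, with worst-case seeds, we show that this problem is at least as hard as the rank of a binary matrix with $n/\mathrm{polylog}\,n$ nonzero entries (Theorem 5.2). We know of no subquadratic algorithm for that problem.

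We do not obtain independence beyond seven. The lower bound is conditional, and it does not exclude faster subcube sums for other families.

Section 2 gives definitions and reviews earlier work. Sections 3 and 4 present the two families, and Section 5 treats subcubes. Section 6 gives the consequence for sketches, and Section 7 concludes.

## 2 Definitions and Preliminaries

**Universal Hashing.** A function $h:\{0,1\}^n\to\{0,1\}$, determined by a uniformly random seed, is *$k$-universal* if its values at any $k$ distinct keys are independent and uniform. Equivalently, $\sum_{x\in X}h(x)\bmod 2$ is unbiased for every nonempty set $X$ of at most $k$ keys. A uniformly random polynomial of degree at most two over $\mathbb F_2$ is 7-universal [22]. For $n\ge3$, no distribution on such polynomials is 8-universal, since each sums to zero on every three-dimensional affine subspace.

**Ranges.** We compute the signed sum
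$$S_h(R)=\sum_{x\in R}(-1)^{h(x)}.$$
The number of ones of $h$ on $R$ is then $(|R|-S_h(R))/2$.

We identify a key $x$ with the integer $\sum_j x_j2^j$ and with the polynomial $\sum_j x_jt^j\in\mathbb F_2[t]$, where $0\le j<n$. Keys are added as polynomials and ordered as integers. Let $V_j$ be the space of polynomials of degree less than $j$.

A *subcube* fixes some bits of the key and leaves the rest free. If the key is divided into characters of $b$ bits, a *wildcard pattern* fixes some characters and leaves the rest free. Sums over intervals and subcubes are called *numeric* and *bitwise* range-sums in [6].

Grouping the keys below $\beta$ by the highest bit in which they differ from $\beta$ gives
$$S_h([0,\beta))=\sum_{j:\,\beta_j=1}\bigl(S_h(\beta+V_{j+1})-S_h(\beta+V_j)\bigr).\tag{2.1}$$
For our families each $S_h(\beta+V_j)$ is zero or a signed power of two, which we store as a sign and an exponent. The right side can then be added up in $O(n\log n)$ time, using one binary counter for each sign. Any interval sum follows from two such prefix sums and one point value.

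**Polynomial Arithmetic.** Let $\mathsf M(n)=n\log n\log\log n$. Polynomials of degree $n$ over $\mathbb F_2$ or $\mathbb Z_4$ can be multiplied in $O(\mathsf M(n))$ time. Over $\mathbb F_2$, power series division takes $O(\mathsf M(n))$ time, and all quotients of the Euclidean algorithm can be found in $O(\mathsf M(n)\log n)$ time [12].

If $\lambda$ is a linear functional on polynomials, given by its values on monomials, then $\lambda(f),\lambda(ft),\lambda(ft^2),\dots$ are consecutive coefficients of a single polynomial product. We use this repeatedly.

**Earlier Work.** The construction of [10] is 3-universal. Gilbert *et al.* [14] used all quadratic polynomials, with a seed of $\Theta(n^2)$ bits. The *Hankel family* of [6] is the 5-universal subfamily
$$h(x)=\sum_{a<b}q_{a+b}x_ax_b+w^Tx+c \pmod 2.$$
Both are summed in $O(n^3)$ time per subcube, or in $O(n^2)$ time after preprocessing for a known set of free positions [6]. An interval is a union of $O(n)$ subcubes. Fast elimination lowers $n^3$ to $n^\omega$, where $\omega$ is a feasible exponent for matrix multiplication; see Guan and Regan [17], who also reduce dense matrix rank to such sums. Rusu and Dobra [25] compare the coding-based schemes in practice.

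Theorem 3.1 of [6] also asserts polynomial-time subcube sums for polynomials of every fixed degree. From degree three on, this cannot hold unless $\mathrm{FP}=\#\mathrm P$, because counting the zeros of a cubic is #P-complete [9]. We do not use that assertion.

A different method generates sums top-down on the dyadic tree [13, 15]. Meng *et al.* [23] show that it gives $k$-wise independence on intervals for every $k$, given samplers for the conditional distributions. It uses a separate hash function and an arithmetic step on each of $n$ levels, hence about $n^2$ seed bits and bit operations for fixed $k$. If $n$-bit arithmetic has unit cost, that method takes $O(n)$ steps, and our gain over it on intervals lies in the seed length. It extends to boxes for Gaussian and Poisson variables [24].

## 3 Lifted Hankel Hash Functions

For $x\in\mathbb F_2[t]$, let $\tilde x\in\mathbb Z_4[t]$ be any lift. The square $\tilde x^2$ does not depend on the lift. Given a linear functional $\lambda:\mathbb Z_4[t]\to\mathbb Z_4$, write $\lambda_e=\lambda(t^e)$, write $\bar\lambda$ for its reduction modulo 2, and set
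$$q(x)=\lambda(\tilde x^2)=\sum_a\lambda_{2a}x_a+2\sum_{a<b}\lambda_{a+b}x_ax_b,\qquad B(x,y)=\bar\lambda(xy).$$
Then
$$q(x+y)=q(x)+q(y)+2B(x,y).\tag{3.1}$$

The *lifted Hankel hash function* $h(x)$ is the high bit of $c+q(x)\in\mathbb Z_4$, where $c,\lambda_0,\dots,\lambda_{2n-2}$ are independent and uniform in $\mathbb Z_4$. The odd-indexed $\lambda_e$ matter only modulo 2, so the seed has $3n+1$ bits. With $\mathbf i=\sqrt{-1}$,
$$(-1)^{h(x)}=\operatorname{Re}\,\mathbf i^{\,c+q(x)}+\operatorname{Im}\,\mathbf i^{\,c+q(x)}.\tag{3.2}$$
The Appendix shows that $h$ is 5-universal.

Hankel forms over $\mathbb Z_4$ appear in the list decoding work [7], and taking the high bit follows the description of Kerdock codes in [18]. The advantage of the lift is that the matrix of $B$ is exactly Hankel. In the original family it is a Hankel matrix with its diagonal erased.

A continued fraction splits a Hankel form into orthogonal blocks (see, e.g., [16]). We will carry this splitting from $B$ to the $\mathbb Z_4$-valued form $q$. Hiary's algorithm for integer theta sums [19] is an analogue in spirit. We first sum a single block.

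**LEMMA 3.1.** *Let $\mu$ be a functional with $\bar\mu(t^e)=0$ for $e<\delta-1$ and $\bar\mu(t^{\delta-1})=1$. Given $\mu(t^e)$ for $e<2\delta$, all the sums*
$$\Gamma_e=\sum_{g\in V_e}\mathbf i^{\,\mu(\tilde g^2)},\qquad 0\le e\le\delta,$$
*can be found in $O(\mathsf M(\delta))$ time. Each is zero or of the form $\mathbf i^a(1+\mathbf i)^b$, and is output as the pair $(a,b)$.*

*Proof.* In this proof, $q$ and $B$ are the forms defined by $\mu$ on $V_\delta$. The matrix of $B$ is anti-triangular with ones on the antidiagonal, so $V_a^\perp=V_{\delta-a}$ for all $a$. Let $m=\lfloor\delta/2\rfloor$. Then $B$ vanishes on $V_m$, so $q$ is additive there, with values in $\{0,2\}$.

By (3.1), a coset $g+V_m$ contributes $2^m\mathbf i^{\,q(g)}$ to $\Gamma_\delta$ if
$$2B(g,t^s)=q(t^s)\quad\text{for all }s<m,$$
and contributes zero otherwise. Restricted to polynomials $\sum_{u<m}\gamma_ut^{\delta-1-u}$, these equations form a unit triangular Toeplitz system over $\mathbb F_2$. One power series division gives its solution $\gamma$. The full solution set is $\gamma+V_{\delta-m}$, so
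$$\Gamma_\delta=\begin{cases}2^m\,\mathbf i^{\,q(\gamma)}&\delta\text{ even},\\ 2^m\bigl(\mathbf i^{\,q(\gamma)}+\mathbf i^{\,q(\gamma+t^m)}\bigr)&\delta\text{ odd}.\end{cases}$$
In the odd case the two exponents differ by an odd number, because $q(t^m)=\mu(t^{\delta-1})$. So $\Gamma_\delta$ has the stated form.

For general $e$, let $a=\min(e,\delta-e)$. Then $V_a\subseteq V_e\cap V_m$, and $V_a$ is orthogonal to $V_e$. There are three cases.

- If $q(t^s)=2$ for some $s<a$, translation by $t^s$ negates every term, so $\Gamma_e=0$.
- If $q$ vanishes on $V_a$ and $e\le m$, then $a=e$ and $\Gamma_e=2^e$.
- If $q$ vanishes on $V_a$ and $e>m$, the cosets of $V_a$ outside $V_a^\perp=V_e$ contribute zero to $\Gamma_\delta$, so $\Gamma_e=\Gamma_\delta$.

One scan of the values $q(t^s)=\mu(t^{2s})$ decides the case for every $e$. ∎

**LEMMA 3.2.** *For any $\lambda_0,\dots,\lambda_{2n-2}$, all the sums $G_j=\sum_{x\in V_j}\mathbf i^{\,q(x)}$ with $0\le j\le n$ can be found, in the representation of Lemma 3.1, in total time $O(\mathsf M(n)\log n)$.*

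*Proof.* Set $\lambda_{2n-1}=1$ and $\lambda_e=0$ for $e\ge2n$. This does not change $q$ on $V_n$. The rational function $f=\sum_e\bar\lambda_et^{-e-1}$ has denominator $t^{2n}$ in lowest terms. Use the fast Euclidean algorithm to find the partial quotients $a_1,\dots,a_\rho$ in its expansion $f=1/(a_1+1/(a_2+\cdots))$.

Define, without computing them,
$$P_{-1}=0,\qquad P_0=1,\qquad P_l=a_lP_{l-1}+P_{l-2}.$$
Let $d_l=\deg P_l$, so that $d_\rho=2n$. For $l<\rho$, the fractional part of $P_lf$ has leading term $t^{-d_{l+1}}$, by the standard error formula for convergents. The coefficient of $t^{-e-1}$ in $P_lf$ is $\bar\lambda(P_lt^e)$. Hence
$$\bar\lambda(P_lt^e)=0\ \text{ for }e<d_{l+1}-1,\qquad \bar\lambda(P_lt^{d_{l+1}-1})=1.\tag{3.3}$$

Put $\delta_l=d_{l+1}-d_l$. For $0\le e\le\delta_l$ we have $V_{d_l+e}=V_{d_l}\oplus P_lV_e$, and the summands are orthogonal by (3.3). So (3.1) gives
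$$G_{d_l+e}=G_{d_l}\sum_{g\in V_e}\mathbf i^{\,\mu_l(\tilde g^2)},\qquad\text{where }\mu_l(u)=\lambda(\tilde P_l^2u).\tag{3.4}$$
By (3.3) again, $\mu_l$ satisfies the hypothesis of Lemma 3.1 with $\delta=\delta_l$.

It remains to find $\mu_l(t^e)$ for all $l$ and all $e<2\delta_l$. The $P_l$ can have $\Theta(n^2)$ coefficients in total, so we pass the functional down a product tree, as in fast conversion to orthogonal polynomials [4]. Lift each $a_l$ with coefficients in $\{0,1\}$, and let $\tilde P_l$ satisfy the lifted recurrence. Then
$$\Pi_l:=\begin{pmatrix}\tilde P_l^2\\ \tilde P_l\tilde P_{l-1}\\ \tilde P_{l-1}^2\end{pmatrix}=A_l\Pi_{l-1},\qquad A_l=\begin{pmatrix}\tilde a_l^2&2\tilde a_l&1\\ \tilde a_l&1&0\\ 1&0&0\end{pmatrix}.$$

Build a balanced binary tree on the indices $0,\dots,\rho-1$. Give the node $[l,r)$ the weight $D=d_r-d_l$. Working upward, compute at each node the product $A_r\cdots A_{l+1}$, whose entries have degree at most $2D$.

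Working downward, compute at each node the vectors $\lambda(\Pi_lt^e)\in\mathbb Z_4^3$ for $e<2D$. At the root they are given, since $\Pi_0=(1,0,0)^T$. A left child takes an initial segment of its parent's list. A right child $[l',r)$ uses $\Pi_{l'}=A_{l'}\cdots A_{l+1}\Pi_l$. It needs the parent's vectors only at indices below $2(d_{l'}-d_l)+2(d_r-d_{l'})=2D$, and obtains its list with nine polynomial products of size $O(D)$.

The weights on each level total at most $2n$, and there are $O(\log n)$ levels. The leaves hold the required values of $\mu_l$. Lemma 3.1 and (3.4) finish the computation, with each product in (3.4) carried out by adding exponents. ∎

**Progressions.** The same computation handles arithmetic progressions in $\mathbb F_2[t]$.

**LEMMA 3.3.** *Given the seed, a key $\alpha$ and a nonzero $P\in\mathbb F_2[t]$ of degree at most $n$, all the sums $S_h(\alpha+PV_j)$ with $0\le j\le n-\deg P$ can be found in total time $O(\mathsf M(n)\log n)$.*

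*Proof.* Define $\lambda'$ by
$$\lambda'_{2s}=\lambda(\tilde P^2t^{2s})+2\bar\lambda(\alpha Pt^s),\qquad \lambda'_{2s+1}=\lambda(\tilde P^2t^{2s+1}).$$
This takes $O(1)$ polynomial products. By (3.1), $q(\alpha+Pg)=q(\alpha)+\lambda'(\tilde g^2)$. Apply Lemma 3.2 to $\lambda'$, multiply by $\mathbf i^{\,c+q(\alpha)}$, and use (3.2). ∎

**THEOREM 3.1.** *The lifted Hankel hash function is 5-universal, has a seed of $3n+1$ bits, and takes $O(\mathsf M(n))$ time at a point. For every seed, the following sums can be computed deterministically and without preprocessing the seed.*

*(a) The sum over an interval takes $O(\mathsf M(n)\log n)$ time. The same holds when one contiguous field of the key ranges over an interval and the other bits are fixed.*

*(b) If keys are pairs of $n/2$-bit integers, then after a fixed permutation of the key bits, the sum over a rectangle takes $O(n\,\mathsf M(n)\log n)$ time.*

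*(c) If keys consist of $n/b$ characters of $b\ge\log_2(2n)$ bits, then after a fixed linear bijection of the keys, a point value or the sum over any wildcard pattern takes $O(\mathsf M(n)\log n)$ time.*

*Proof.* A point value needs one squaring. Universality is Theorem A.1, and bijections of the keys preserve it.

(a) If the field starts at bit $a$, apply (2.1) within the field. Lemma 3.3 with $P=t^a$ supplies all the terms.

(b) For a key $(x,y)$, put bit $j$ of $x$ at position $n/2+j$ and bit $j$ of $y$ at position $n/2-1-j$. Split the range of $y$ into $O(n)$ dyadic intervals. For each of them, the free bits of $y$ lie immediately below the bits of $x$. Together they form one field that ranges over an interval, so (a) applies.

(c) There are at least $2^b/(2b)\ge n/b$ irreducible binary polynomials of degree $b$. Fix distinct ones $p_1,\dots,p_{n/b}$ as part of the construction. Encode the characters $x^{(1)},\dots,x^{(n/b)}\in V_b$ as
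$$\Phi(x)=\sum_a x^{(a)}\prod_{a'\ne a}p_{a'}.$$
By the Chinese remainder theorem, $\Phi$ is a linear bijection onto $V_n$.

Let $E$ be the set of free characters, and let $P=\prod_{a\notin E}p_a$. The keys supported on $E$ map to multiples of $P$, and by counting dimensions their image is exactly $PV_{b|E|}$. The pattern therefore maps to $\Phi(\alpha)+PV_{b|E|}$, where $\alpha$ is any key matching it. Product trees give $\Phi(\alpha)$ and $P$ in $O(\mathsf M(n)\log n)$ time, and Lemma 3.3 applies. ∎

The second statement in (a) is the property called range-efficiency in every coordinate in [2].

## 4 Sparse-Seed Hash Functions

The range-sum method of [6] changes variables until the polynomial is a sum of terms on disjoint variables. For a quadratic, the resulting polynomial is cheap to store and to sum. The change of variables is the expensive part. We will discard it and use in its place an independent change of variables that is fast. This produces a different hash function, but one with the same distribution on any seven keys.

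**A Fast Triangular Matrix.** Fix $v_0,\dots,v_{n-1}\in\mathbb F_2^p$, with $p=2\lceil\log_2(n+1)\rceil$, such that any four are linearly independent. The parity check columns of a double-error-correcting BCH code have this property [22].

Choose $\sigma_1,\dots,\sigma_{n-1}\in\mathbb F_2^p$ independently and uniformly. Let $\mathcal N$ be the distribution of the strictly upper triangular matrix with entries
$$N_{a,a+\delta}=\langle\sigma_\delta,v_a\rangle.$$
This matrix is a sum of $p$ products of a diagonal and a Toeplitz matrix. So $N$ and $N^T$ can be applied to a vector in $O(\mathsf M(n)\log n)$ time.

The next proof uses an observation that underlies the low-rank recovery of Forbes and Shpilka [11]: the outermost nonzero diagonal of a low-rank matrix is sparse.

**LEMMA 4.1.** *For any $y_1,\dots,y_4\in\mathbb F_2^n$, the tuple $(Ny_1,\dots,Ny_4)$ has the same distribution for $N\sim\mathcal N$ as for a uniformly random strictly upper triangular $N$.*

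*Proof.* We compare Fourier coefficients. A linear functional of the tuple has the form $\sum_jz_j^TNy_j=\sum_{a<b}N_{ab}\Omega_{ab}$, where $\Omega=\sum_jz_jy_j^T$ has rank at most four. If $\Omega$ vanishes above the main diagonal, the functional is zero under both distributions. Otherwise it is unbiased for uniform $N$.

In the second case, take the largest $\delta\ge1$ for which $I=\{a:\Omega_{a,a+\delta}=1\}$ is nonempty. The submatrix with rows $I$ and columns $I+\delta$ is unit triangular, so $|I|\le4$. The coefficient of $\sigma_\delta$ in the functional is $\sum_{a\in I}v_a\neq0$. So the functional is also unbiased under $\mathcal N$. ∎

**Seed Sparsification.** We need the classical normal form of an alternating matrix under triangular changes of basis.

**LEMMA 4.2.** *Given a symmetric binary matrix $B$ with zero diagonal, one can find in $O(n^3)$ time a unit upper triangular $K$ such that $K^TBK$ is the adjacency matrix of a partial matching.*

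*Proof.* We construct the columns $f_j\in t^j+V_j$ in order, keeping their Gram matrix a matching. Start with $f_j=t^j$, and add earlier matched columns to it until it is orthogonal to all matched columns. Let $I$ be the set of unmatched $a<j$ with $f_a^TBf_j=1$. If $I$ is nonempty, let $a=\min I$, add $f_a$ to each other column indexed by $I$, and match $a$ with $j$. Each step takes $O(n^2)$ time. ∎

**The Hash Function.** The seed consists of independent $N_0,N_1\sim\mathcal N$, a uniform $w\in\mathbb F_2^n$, and a uniform bit $c$. Preprocessing applies Lemma 4.2 to $B_0=N_0+N_0^T$ and keeps only the matching $\mathcal M$. Define
$$h(x)=f(Lx),\qquad L=I+N_1,\qquad f(z)=\sum_{\{a,b\}\in\mathcal M}z_az_b+w^Tz+c.$$

**THEOREM 4.1.** *This hash function is 7-universal and has a seed of $O(n\log n)$ bits. After $O(n^3)$ preprocessing, whose output has $O(n\log n)$ bits, a point value or an interval sum takes $O(\mathsf M(n)\log n)$ deterministic time.*

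*Proof.* Let $X$ be a nonempty set of at most seven keys. Averaging over $w$ and $c$ makes $\sum_{x\in X}h(x)$ unbiased unless $|X|$ is even and the keys sum to zero. In that case
$$X=x_0+\{0,\ y_1,\dots,y_r,\ y_1+\dots+y_r\},\qquad r\in\{2,4\}.$$
The sum over such a set of a quadratic polynomial $x^TUx+c$ is $\sum_{a<b}y_a^T(U+U^T)y_b$. Hence
$$\sum_{x\in X}h(x)=\sum_{a<b}(KLy_a)^TB_0\,(KLy_b).$$

First condition on $N_0$. By Lemma 4.1, we may replace $L$ by a uniform unit upper triangular matrix without changing the distribution of this bit. These matrices form a group, so $L'=KL$ is then uniform and independent of $N_0$.

Now condition on $L'$. The bit depends on $N_0$ only through the vectors $N_0L'y_a$, so Lemma 4.1 lets us take $N_0$ uniform as well. The bit is now the sum of a uniformly random quadratic polynomial over the set $L'X$, which is unbiased. This proves 7-universality.

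A point value needs one multiplication by $L$. For an interval, note that $LV_j=V_j$, so $S_h(\beta+V_j)=S_f(L\beta+V_j)$. Compute $L\beta$ and write
$$f(L\beta+z)=\sum_{\{a,b\}\in\mathcal M}z_az_b+w'^Tz+c'.$$
The signed sum over $z\in V_j$ is $(-1)^{c'}$ times a product of factors:

- A matched pair $a,b<j$ contributes $2(-1)^{w'_aw'_b}$.
- Any other index $a<j$ contributes $2$ if $w'_a=0$, and $0$ otherwise.

One sweep over $j$ maintains the sign, the exponent and the number of zero factors. This gives all the terms of (2.1). ∎

## 5 Sums over Arbitrary Subcubes

The encoding in Theorem 3.1(c) fails for single-bit characters, since there are only two binary polynomials of degree one. For subcubes we use only fast matrix-vector multiplication.

Let $Q(x)=x^TUx$ be a quadratic form in $m$ variables over $\mathbb F_2$, and let $B=U+U^T$ have rank $r$. By Dickson's theorem [22], a linear change of variables turns $Q$ into
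$$\sum_{j\le r/2}(a_jx_j^2+x_jy_j+b_jy_j^2)+\sum_{j\le m-r}c_jz_j^2.$$
Therefore
$$\sum_x(-1)^{Q(x)}=\begin{cases}(-1)^{\sum_j a_jb_j}\,2^{m-r/2}&\text{if $Q$ vanishes on }\ker B,\\ 0&\text{otherwise.}\end{cases}\tag{5.1}$$

Rank and kernel are accessible to the black-box methods of Wiedemann [27] and Kaltofen and Saunders [20]. We will obtain the sign, which is given by the Arf invariant $\sum a_jb_j$, from a perturbed determinant.

Suppose that $U$ and $U^T$ can be applied in time $T\ge m$. We work over $F=\mathbb F_{2^\ell}$, where $\ell=O(\log m)$ is odd and $|F|\ge100m^3$. Over $F$ these products cost $\tilde O(T)$. The trace $\operatorname{Tr}:F\to\mathbb F_2$ is the identity on $\mathbb F_2$ and vanishes on every element $z^2+z$.

The following formula is known; see [21]. We include a proof.

**LEMMA 5.1.** *Let $C$ be an $r\times r$ matrix over $F$ with $A=C+C^T$ nonsingular. Let $s_2$ be the coefficient of $\varepsilon^2$ in $\det(A+\varepsilon C)/\det A$. If $x^TCx$ is equivalent over $F$ to $\sum_j(a_jx_j^2+x_jy_j+b_jy_j^2)$ with $a_j,b_j\in\mathbb F_2$, then*
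$$\operatorname{Tr}s_2=\sum_ja_jb_j+\binom{r/2}{2}\pmod 2.$$

*Proof.* Write $J=A^{-1}$, which is symmetric with zero diagonal. Then $s_2=e_2(JC)$, the second elementary symmetric function of the eigenvalues. It is unchanged by a change of basis.

Two matrices for the same form differ by a sum of symmetric matrices $E$, each with one value $\gamma$ at two positions $(a,b),(b,a)$, $a\ne b$, and zeros elsewhere. Put $z=\gamma J_{ab}$. Direct calculation gives $\operatorname{tr}(JE)=0$ and $e_2(JE)=z^2$, and
$$\operatorname{tr}(JCJE)=\gamma\,\bigl(J(C+C^T)J\bigr)_{ab}=z.$$
Since $e_2(X+Y)=e_2(X)+e_2(Y)+\operatorname{tr}X\operatorname{tr}Y-\operatorname{tr}XY$, adding $E$ to $C$ changes $s_2$ by $z^2+z$. Thus $\operatorname{Tr}s_2$ depends only on the equivalence class of the form. For the block diagonal representative, the determinant is $\prod_j(1+\varepsilon+a_jb_j\varepsilon^2)$. ∎

Next we run Wiedemann's method over $F[\varepsilon]/(\varepsilon^3)$, with the diagonal preconditioner of [8].

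**LEMMA 5.2.** *Let $A,C$ be $r\times r$ matrices over $F$, with $1\le r\le m$, each applicable in time $\tilde O(T)$. There is a randomized procedure, running in time $\tilde O(mT)$, that either reports failure or outputs $\det(A+\varepsilon C)\bmod\varepsilon^3$. If $A$ is nonsingular, it fails with probability at most $3m^2/|F|$, and on success it can also compute $A^{-1}z$ for a given $z$.*

*Proof.* Choose a uniform diagonal matrix $D$ and uniform vectors $u,v$ over $F$. Let $Y=D(A+\varepsilon C)$, and compute $\eta_k=u^TY^kv\bmod\varepsilon^3$ for $k<2r$. By the Cayley–Hamilton theorem, the coefficients of the characteristic polynomial of $Y$ satisfy
$$\sum_{k<r}\chi_k\,\eta_{j+k}=\eta_{j+r},\qquad 0\le j<r.$$

Let $H$ be the matrix of this system modulo $\varepsilon$. Fail if $D$ or $H$ is singular. Otherwise, solve the system one power of $\varepsilon$ at a time. This takes three Hankel solves over $F$, each in $O(r^2)$ field operations [5]. Then $\chi_0/\det D$ is the required determinant. The same polynomial modulo $\varepsilon$ gives $A^{-1}z=(DA)^{-1}Dz$ with $r$ further products.

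The polynomial $\det D\cdot\det H$ has degree at most $r^2+2r\le3m^2$ in the random choices. By the Schwartz–Zippel lemma, it suffices to show that it is nonzero when $A$ is nonsingular. For this we need one invertible $D$ over the algebraic closure such that every eigenspace of $DA$ is one-dimensional. Then $DA$ and its transpose have cyclic vectors, which make $H$ a product of two nonsingular Krylov matrices.

The case $r=1$ is immediate. For $r\ge2$, an eigenspace of dimension at least two gives $\operatorname{rank}(A-E)\le r-2$ for a nonzero multiple $E$ of $D^{-1}$. As a polynomial in the diagonal matrix $E$, $\det(A-E)$ is nonzero and multilinear, hence squarefree. It vanishes together with all its partial derivatives at each such $E$. These points therefore lie in the singular locus of a reduced hypersurface, which has dimension at most $r-2$. Their scalar multiples have dimension at most $r-1$, so some invertible $D^{-1}$ avoids them. ∎

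**LEMMA 5.3.** *The sum (5.1) can be computed in time $\tilde O(mT)$ with error probability at most $1/4$.*

*Proof.* A uniform Toeplitz matrix over $F$ maps any fixed nonzero vector to a uniform vector. Fix a $j$-dimensional subspace of its domain and a subspace of its target of codimension at least $j$. By a union bound over lines, the probability that some nonzero vector of the first is mapped into the second is at most $1/(|F|-1)$. The algorithm is as follows.

1. Find $r$ by binary search. To test whether $r\ge j$, use Lemma 5.2 to compute $\det(P_1BP_2)$, where $P_1$ and $P_2$ are uniform Toeplitz matrices of shapes $j\times m$ and $m\times j$. Accept if the output is nonzero. If $r<j$ the matrix is singular. If $r\ge j$ it is nonsingular except with probability $2/(|F|-1)$.

2. Choose a uniform $m\times r$ Toeplitz matrix $P$. Except with probability $1/(|F|-1)$, its columns span a complement of $\ker B$. Put $C=P^TUP$ and $A=P^TBP$, so that $A$ is nonsingular.

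3. Choose $z\in F^m$ uniformly and compute $z'=z-PA^{-1}P^TBz$. This is uniform on $\ker B$. If $Q(z')\ne0$, output zero. On the kernel, $Q$ is the square of a linear form, so the test misses a nonzero restriction with probability $1/|F|$.

4. Otherwise use Lemmas 5.1 and 5.2 to find the sign in (5.1). This is valid because, when $Q$ vanishes on the kernel, its restrictions to all complements are equivalent.

If $r=0$, take $z'=z$ and a positive sign. Lemma 5.2 is used at most $m+1$ times, so the total error probability is at most $(m+1)(3m^2+4)/(|F|-1)<1/4$. The binary search makes only $O(\log m)$ calls, which gives the time bound. ∎

**THEOREM 5.1.** *For the Hankel family of [6], the lifted Hankel family, and the preprocessed family of Theorem 4.1, the sum over any subcube can be computed for every seed in time $\tilde O(n^2\log(1/\eta))$, with error probability at most $\eta\le1/4$.*

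*Proof.* Each function can be written as $x^TUx+c$, with linear terms on the diagonal, so that $U$ and $U^T$ are applicable in $\tilde O(n)$ time:

- A strictly upper triangular Hankel matrix splits into two smaller such matrices and one full Hankel block. Recursion gives time $O(\mathsf M(n)\log n)$.
- For the lifted family, write $\lambda_{2a}=u_a+2u'_a$ and $c=c_0+2c_1$ in bits. The second bit of a sum of bits is their second elementary symmetric polynomial modulo 2, so
$$h(x)=\sum_{a<b}(\bar\lambda_{a+b}+u_au_b)x_ax_b+\sum_a(u'_a+c_0u_a)x_a+c_1.\tag{5.2}$$
  The terms $u_au_b$ are handled by prefix sums.
- For the family of Theorem 4.1, $U=L^TU'L$ with $U'$ having $O(n)$ nonzero entries.

Fixing some bits replaces $U$ by a principal submatrix plus a diagonal matrix, and changes the constant. These data take $O(1)$ products to compute. Apply Lemma 5.3 $O(\log(1/\eta))$ times and take the majority answer. ∎

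**A Conditional Lower Bound.** Black-box methods find the rank of a binary matrix with $s$ nonzero entries in time $\tilde O(s^2)$. Hankel subcube sums contain this problem.

**THEOREM 5.2.** *Given a list of the $s\ge2$ nonzero entries of a binary matrix $A$, one can construct in $\tilde O(s)$ time a seed and a subcube, with $n=O(s\log^3s)$, whose sum determines the rank of $A$. This holds for both the Hankel and the lifted Hankel family, and the seed depends only on $s$.*

*Consequently, for $0<\gamma\le1$, an $O(n^{2-\gamma})$ algorithm for subcube sums, valid for all seeds of either family, gives an $\tilde O(s^{2-\gamma})$ algorithm for sparse rank.*

*Proof.* Delete zero rows and columns, and append an identity block so that $A$ has exactly $W=2^w$ ones, where $w=\lceil\log_2s\rceil$. It suffices to find $\dim\ker A$. We transform the system $Ax=0$ in two steps that preserve this dimension, and then embed it in a Hankel matrix.

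*Few diagonals.* List the ones of $A$ in column order, and also in row order. A Beneš network [3, 26] routes the first list to the second in $D=2w-1$ stages, and its settings can be found in $\tilde O(W)$ time. At stage $l$, position $j$ receives from a position $\pi_l(j)$, where $|\pi_l(j)-j|$ is zero or a power of two less than $W$.

Introduce variables $z_{l,j}$ for $0\le l\le D+1$ and $0\le j<W$, with the following groups of equations.

- Group $0$: $z_{0,j}=z_{0,j-1}$, whenever entries $j-1$ and $j$ of the column list share a column.
- Groups $l=1,\dots,D$: $z_{l,j}=z_{l-1,\pi_l(j)}$.
- Group $D+1$: $z_{D+1,j}=z_{D,j}+z_{D+1,j-1}$, omitting the last term when $j$ begins a row.
- Group $D+2$: $z_{D+1,j}=0$, whenever $j$ ends a row.

Group 0 assigns a value to each column. The next groups copy these values and add them along the rows, and the last requires the row sums to vanish. So the solution space is isomorphic to $\ker A$.

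Give both the variable $z_{l,j}$ and equation $j$ of group $l$ the number $lW+j$. All numbers are less than $Z=(D+3)W$. If variable $v$ occurs in equation $e$, then $e-v$ belongs to
$$\Delta=\{0,1,W\}\cup\{W\pm2^b:0\le b<w\}.$$

*Constant diagonals.* For each occurrence of a variable $z_v$ in an equation $e$, put $\delta=e-v$. Replace that occurrence by a new variable $y_{\delta,v}$, and add the equation $y_{\delta,v}=z_v$. Label the new row and column $(\delta,v)$, and label the old rows and columns $(*,e)$ and $(*,v)$.

Among the rows and columns that exist, the resulting matrix $A'$ has ones exactly as follows:

- row $(*,e)$ meets column $(\delta,v)$ when $e-v=\delta$;
- row $(\delta,e)$ meets columns $(\delta,v)$ and $(*,v)$ when $e=v$.

Number the $\kappa=|\Delta|+1$ types $0,\dots,\kappa-1$. The entry in row $(a,e)$ and column $(b,v)$ is then a function $\tau(a,b,e-v)$, and $\tau$ depends only on $W$.

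*One Hankel matrix.* Define the injective maps
$$\phi(a,e)=2Z\kappa a+e,\qquad \psi(b,v)=2Zb+(Z-1-v).$$
Their sum is $2Z(\kappa a+b)+(e-v+Z-1)$, which determines $(a,b,e-v)$. Assign row $(a,e)$ to key position $2\phi(a,e)$, and column $(b,v)$ to position $2\psi(b,v)+1$. Set $q_{2(\phi+\psi)+1}=\tau(a,b,e-v)$ for all types $a,b$ and all $e,v<Z$, and set the rest of the seed to zero. By (5.2), the choice $\lambda=q$ and $c=0$ gives the same function in the lifted family.

Leave the assigned positions free and fix the others to zero. Two row positions, or two column positions, have an even sum and do not interact. So on this subcube $h=u^TA'u'$, where $u$ and $u'$ are the row and column bits. Its signed sum is
$$2^{\#\text{rows of }A'}\cdot|\ker A'|.$$
Finally, $n=O(\kappa^2Z)=O(s\log^3s)$. ∎

## 6 Applications

Consider a stream in which each update adds an integer weight, positive or negative, to all coordinates of a vector $a\in\mathbb Z^{2^n}$ in some range. Assume that the weights and the stream length are at most $2^{O(n)}$.

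The sketch of [1] keeps $O(\epsilon^{-2}\log\delta^{-1})$ independent counters $\sum_xa_x(-1)^{h(x)}$, with $h$ 4-universal. It estimates $F_2=\sum_xa_x^2$ within a factor $1\pm\epsilon$ with probability $1-\delta$. An update changes each counter by its weight times $S_h(R)$. Theorem 3.1 therefore gives the following.

**COROLLARY 6.1.** *For such streams with interval updates, or with wildcard updates on characters of at least $\log_2(2n)$ bits, $F_2$ can be estimated by a sketch of $O(n\epsilon^{-2}\log\delta^{-1})$ bits, including seeds. An update takes $O(\mathsf M(n)\log n\cdot\epsilon^{-2}\log\delta^{-1})$ time and $O(n\log n)$ bits of scratch space.*

Thus a range update costs only a polylogarithmic factor in $n$ more than reading the sketch. Table 1 compares the costs for one hash function.

| Range | Previous | New |
|---|---|---|
| Interval, 5-universal, $O(n)$-bit seed | $O(n^\omega)$ per dyadic piece [6, 17] | $\tilde O(n)$ in total |
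| Interval, 7-universal | $\tilde O(n^2)$, with about $n^2$ seed bits [23] | $\tilde O(n)$ after preprocessing, with $O(n\log n)$ seed bits |
| Rectangle, 5-universal | $O(n^{\omega+2})$ [6, 17] | $\tilde O(n^2)$ |
| Wildcards on characters of at least $\log_2(2n)$ bits, 5-universal | $O(n^\omega)$ [6, 17] | $\tilde O(n)$ |
| Subcube, 5- or 7-universal | $O(n^\omega)$ [6, 14, 17] | $\tilde O(n^2)$ randomized (after preprocessing for 7) |

Table 1: Bit operations for one range-sum.

## 7 Conclusion

For 5-universal hashing, and for 7-universal hashing after preprocessing, an interval can be summed in nearly the time needed to read its endpoints. Wildcards on characters of logarithmic length are equally cheap for the lifted Hankel family. With single-bit wildcards, the Hankel families can encode arbitrary sparse linear systems, and our algorithm matches the exponent of black-box methods for those systems.

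**Future Work.** Theorem 5.2 uses a special seed. Can some 4-universal family be summed over all subcubes in subquadratic time, perhaps only for typical seeds? The larger aim of [6] also remains open: we do not know whether any exactly 8-universal family can be summed over all subcubes in polynomial time.

## Appendix

**THEOREM A.1.** *The lifted Hankel hash function is 5-universal.*

*Proof.* Put $z(x)=\mathbf i^{\,c+q(x)}$. By (3.2), $(-1)^{h(x)}$ is a fixed linear combination of $z(x)$ and $z(x)^{-1}$. So it suffices to show that
$$\mathbb E\prod_{j=1}^rz(x_j)^{\epsilon_j}=0$$
for all $1\le r\le5$, all distinct keys $x_j$, and all signs $\epsilon_j$. This expectation vanishes unless
$$\sum_j\epsilon_j\equiv0\pmod4\qquad\text{and}\qquad\sum_j\epsilon_j\tilde x_j^2=0\ \text{ in }\mathbb Z_4[t].$$

The first condition makes $r$ even. The second, reduced modulo 2, gives $(\sum_jx_j)^2=0$, so the keys sum to zero. This excludes $r=2$.

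For $r=4$, the keys are $x$, $x+a$, $x+b$ and $x+a+b$, with $a,b\neq0$. Lift $x,a,b$, and use the sums of these lifts for the other keys. There are two cases.

If two signs are positive and two are negative, label the keys so that $x$ and $x+a+b$ have the same sign. The signed sum of squares is then $2ab$, which is nonzero because $\mathbb F_2[t]$ has no zero divisors.

If all four signs agree, the sum is $2(a^2+ab+b^2)$. Divide $a$ and $b$ by their largest common power of $t$. Their constant terms are then not both zero, so $a^2+ab+b^2$ has constant term 1. The sum is again nonzero. ∎
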